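# Dependent censoring with unknown association: how flexible can the survival margin be under normal censoring?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A copula model can estimate the association between a survival time and its censoring time, provided enough is assumed about the margins. D'Haen, Van Keilegom and Verhasselt (2024) pair a parametric censoring law, by default normal on the log scale, with a Laguerre-enriched Laplace law that approximates any survival margin as its degree grows. Their theory keeps the degree fixed. For normal censoring without covariates, we determine which of four standard copula families allow this restriction to be lifted.

For the Gaussian copula, any two distinct nonnegative correlations give the same observed law for suitable survival margins with positive analytic densities. This happens at every censoring rate. Every Clayton copula with positive parameter is likewise confounded with independence, for margins that are bounded above. Each finite degree remains identifiable. Yet with unrestricted degree, no estimator has a smaller worst-case error between the two confounded parameters than their midpoint. For the Gaussian copula with a parameter interval $[0,\theta_1]$, uniform consistency is lost at a degree of order between $(\log n)^{3/2}$ and $(\log n)^2$.

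The Frank and Gumbel models are identifiable for every continuous survival margin, and their association is uniformly $\sqrt n$-estimable. The risk bounds are proved under compactness and overlap conditions. The negative results extend to regression models that allow equal slopes for the two times.

**Key words:** Dependent censoring, Copulas, Identifiability, Laguerre polynomials, Minimax lower bounds, Quantile regression

## 1 Introduction

When a survival time $T$ is censored by a dependent time $C$, the data do not determine the law of $T$ (Tsiatis, 1975). Czado and Van Keilegom (2023) showed that a parametric copula with parametric margins can restore identifiability, including that of the association parameter. D'Haen, Van Keilegom and Verhasselt (2024), henceforth DVV, brought this approach to quantile regression. They give $T$ an enriched asymmetric Laplace (EAL) law, built from Laguerre polynomials, and by default give $C$ a normal law, both on the log scale.

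The EAL family is attractive because it approximates any density as its degree increases, and in practice the degree is selected from the data. The identifiability and asymptotic normality theorems of DVV, however, concern a fixed degree. Their identifiability proof also excludes the Gaussian copula, and covers the Gumbel copula only if $C$ is bounded above. We ask how far these results can be extended while $C$ stays normal.

The answer depends on the copula. The table summarises it for the model without covariates. Its last column refers to the classes of Section 5.1.

| Copula | Finite EAL degrees | Arbitrary continuous margin of $T$ | Minimax risk for $\theta$, degree unrestricted |
|---|---|---|---|
| Frank | identifiable | identifiable | $O(n^{-1/2})$ |
| Gumbel | identifiable | identifiable | $O(n^{-1/2})$ |
| Clayton, $\theta\in[0,\theta_1]$ | identifiable | not identifiable | $\theta_1/2$ for all $n$ |
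| Gaussian, $\theta\in[\theta_2,\theta_1]\subset[0,1)$ | identifiable | not identifiable | $(\theta_1-\theta_2)/2$ for all $n$ |

Our main result is the construction behind the last two rows. It uses no misspecification: both models have a copula in the given family and exactly normal censoring. In the Gaussian case the construction can be approximated so quickly that a degree of order $(\log n)^2$ already destroys uniform consistency. In the opposite direction, the Gumbel family needs neither bounded censoring nor a model for $T$.

Section 2 reviews related work and Section 3 fixes the model. Identifiability is treated in Section 4 and estimation in Section 5. Section 6 concludes, and the appendices contain all proofs.

## 2 Related literature

### 2.1 Identification from one structured margin

A known copula identifies both margins (Zheng and Klein, 1995; Rivest and Wells, 2001). Schwarz, Jongbloed and Van Keilegom (2013) identify certain Archimedean families from one known margin, if the observed time and its status are independent. Deresa and Van Keilegom (2024) combine a Cox model for $T$ with parametric censoring, under limit conditions on the conditional copula.

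The closest positive result is Proposition 1 of Lo and Wilke (2022). It identifies a model with one parametric and one unspecified margin, for ordered Archimedean *survival* copulas satisfying a slope condition on the generator. With the roles of $T$ and $C$ exchanged, it essentially contains our identifiability statement for the Frank family. We claim no novelty for that statement. It does not cover the other three families, which here couple the distribution functions, as in DVV. In particular, their Clayton copula is the rotation of ours. Their $\sqrt n$-theory is pointwise, whereas Theorem 5.1 is uniform over the unspecified margin.

### 2.2 Failures of identification

A classical example is the Gumbel survival copula with Weibull margins of common shape (see Crowder, 2001). It rests on max-stability and proportional hazards; see Gueye, Helali and Wade (2026) for max-stable models. Tedesco (2026) and Jimenez and Laverny (2026) obtain counterexamples through log-periodic perturbations of a nonparametric Archimedean generator. Neither device applies within the Gaussian or Clayton family with a normal margin, and we know of no earlier counterexample there.

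The bivariate normal law is identified by $(\min(T,C),I(T\le C))$ (Basu and Ghosh, 1978). Theorem 4.2 shows that this fails once a single coordinate undergoes an unknown increasing analytic transformation.

## 3 The model and notation

Let $T$ and $C$ be the logarithmic times. We observe $Y=\min(T,C)$ and $\Delta=I(T\le C)$, and assume
$$
P(T\le t,\,C\le c)=\mathcal C_\theta\big(F(t),G(c)\big),\qquad G(y)=\Phi\big((y-\mu)/\sigma_C\big).
$$
Here $F$ is a continuous distribution function, and we put $\alpha=(\mu,\sigma_C)$. The copula belongs to one fixed family: Frank ($\theta\in\mathbb R$), Gumbel ($\theta\ge1$), Clayton ($\theta\ge0$) or Gaussian ($|\theta|<1$). Independence corresponds to $\theta_I=1$ for Gumbel and $\theta_I=0$ otherwise. Covariates are discussed in Remark 4.2.

We write $f,g$ for the densities, $\varphi=\Phi'$, $\bar\Phi=1-\Phi$ and $\nu=\varphi/\Phi$. The standard normal hazard is $\nu(-y)$. It is increasing and equals $y+o(1)$ as $y\to\infty$. The letters $c,K$ denote positive constants that may change from line to line.

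Let $\ell_k(u)=e^{-u/2}L_k(u)$ be the Laguerre functions, an orthonormal basis of $L^2(0,\infty)$. The EAL family, which DVV adopt from Kreiss and Van Keilegom, has densities given for $u>0$ by
$$
f\Big(\beta_0+\frac{\sigma u}{\lambda}\Big)=\frac{\lambda(1-\lambda)}{\sigma}\Big(\sum_{k=0}^m c_k^+\ell_k(u)\Big)^2,\qquad
f\Big(\beta_0-\frac{\sigma u}{1-\lambda}\Big)=\frac{\lambda(1-\lambda)}{\sigma}\Big(\sum_{k=0}^m c_k^-\ell_k(u)\Big)^2 .\tag{3.1}
$$
The $c^\pm$ are unit vectors with $c_0^\pm>0$. We call $m$ the degree and $\beta_0$ the knot; note that $F(\beta_0)=\lambda$.

For $(U,V)\sim\mathcal C_\theta$, put
$$
w_\theta(p,v)=P(U>p\mid V=v),\qquad J_\theta(p,v)=P(U>p,V>v)=\int_v^1w_\theta(p,t)\,dt .
$$
Let $S(y)=P(Y>y)$ and $H_\delta(y)=P(Y\le y,\Delta=\delta)$, with subdensities $h_\delta$. All four families are exchangeable, so
$$
S=J_\theta(F,G),\qquad h_0=g\,w_\theta(F,G),\qquad h_1=f\,w_\theta(G,F),\tag{3.2}
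$$
the last whenever $f$ exists. The pair $(S,H_0)$ determines the observed law $P$, and we use the distance
$$
\|P-\tilde P\|=\sup|S-\tilde S|+\sup|H_0-\tilde H_0|.
$$

The copula densities are positive. Hence for $0<s<1-v<1$ there is a unique $p$ with $J_\theta(p,v)=s$, and we define $\omega_\theta(s,v)=w_\theta(p,v)$. Wherever $0<F<1$,
$$
h_0=g\,\omega_\theta(S,G),\qquad h_1=f\,\omega_\theta(S,F).\tag{3.3}
$$

## 4 Identifiability

### 4.1 Identifiability statements

Two triples $(\theta,\alpha,F)$ are called *equivalent* if they give the same law of $(Y,\Delta)$. At finite degree the four families behave alike.

**Theorem 4.1.** *In each of the four families, equivalent triples with EAL survival margins are equal. Their degrees and levels $\lambda$ need not be assumed equal or known.*

The next theorem is the main result.

**Theorem 4.2.** *Let $d>0$, and consider either*

*(a) the Gaussian family with $0\le\theta_2<\theta_1<1$, or*

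*(b) the Clayton family with $0=\theta_2<\theta_1$.*

*There are continuous distribution functions $F_1,F_2$ such that $(\theta_1,(0,1),F_1)$ and $(\theta_2,(d,1),F_2)$ are equivalent. Moreover:*

*(i) Both are concentrated on an interval $(-\infty,y^*)$, on which they have positive real-analytic densities. In case (a) $y^*=\infty$, and in case (b) $y^*<\infty$.*

*(ii) $F_1^{-1}(p)<F_2^{-1}(p)$ for every $p\in(0,1)$.*

*(iii) As $d$ ranges over $(0,\infty)$, the censoring probability $P(\Delta=0)$ takes every value in $(0,1)$.*

No such pair exists in the other two families, and the finite endpoint in case (b) cannot be avoided.

**Theorem 4.3.** *For the Frank and Gumbel families, equivalent triples with continuous survival margins are equal. The same holds for the Clayton family if one of the two margins satisfies $F(y)<1$ for all $y$.*

### 4.2 Discussion of the statements

The usual identifiability argument reads $\alpha$ off the left tail of $h_0=g\,w_\theta(F,G)$, assuming that the second factor tends to one. Shifting a standard normal density by $d$ multiplies it by $e^{dy-d^2/2}$. For a fixed $p\in(0,1)$ and positive dependence, $w_\theta(p,\Phi(y))$ decays like $e^{-cy^2}$ as $y\to-\infty$ in the Gaussian and Clayton families. This leaves room for a suitable $F$ to imitate the shift. In the Gumbel family the decay is only polynomial in $|y|$, and in the Frank family there is none. The work in Theorem 4.2 is to make the imitation exact at every $y$ with *increasing* functions $F_1$ and $F_2$.

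**Remark 4.1.** Theorem 4.1 adds the Gaussian and Gumbel families to those available in DVV under normal censoring. It also gives an independent proof for the Clayton family. In that family $w_\theta(F,G)\to0$ when $G/F\to0$ and $\theta>0$, by (A.1) below, whereas Lemma A1.1(iv) in the October 2024 version of DVV amounts to the limit one. We do not use that lemma.

**Remark 4.2 (Covariates).** Theorems 4.1 and 4.3 apply at each covariate value. The negative results extend to the linear location-scale model of DVV, for any covariate distribution: add the same linear predictor to $T$ and $C$. This changes no total variation distance between observed laws. We make no negative claim for models that force the slopes to differ.

If the censoring variance may depend on a binary covariate, even the sign of a quantile effect is lost. In group $x\in\{0,1\}$, apply the map $y\mapsto a_x+b_xy$ to both times, with $0<b_0<b_1$. The effect on the $p$-quantile in model $i$ is $a_1-a_0+(b_1-b_0)F_i^{-1}(p)$. By Theorem 4.2(ii), $a_1-a_0$ can be chosen so that the two effects have opposite signs.

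## 5 Asymptotics

### 5.1 Assumptions and notation

Fix $\lambda\in(0,1)$, a compact interval $\Theta$ of copula parameters, and constants $B\ge1$ and $0<\eta<\lambda/2$. Let $\mathcal M$ be the set of triples satisfying:

- **(M1)** $\theta\in\Theta$, $|\mu|\le B$ and $1/B\le\sigma_C\le B$.
- **(M2)** $F$ is continuous, $\eta\le F(-B-1)\le F(-B)\le\lambda/2$ and $F(B)\ge\lambda$.

Condition (M2) makes $T$ and $C$ overlap uniformly. Let $\mathcal M_m\subset\mathcal M$ consist of the triples for which $F$ has a continuous density (3.1) with $1/B\le\sigma\le B$. Continuity at the knot is also imposed by DVV. Put $\mathcal M_\infty=\bigcup_m\mathcal M_m$. For $n$ independent observations and a class $\mathcal N$, define
$$
R_n(\mathcal N)=\inf_{\hat\theta}\sup_{\mathcal N}E|\hat\theta-\theta| .
$$

### 5.2 Definition of the estimator

Let $\mathbb P_n$ be the empirical law. From a countable $\|\cdot\|$-dense subset of $\mathcal N$, choose $(\hat\theta,\hat\alpha,\hat F)$ whose law $\hat P$ minimises the distance to $\mathbb P_n$ up to $n^{-1/2}$. Then $\|\hat P-P\|\le2\|\mathbb P_n-P\|+n^{-1/2}$. The Dvoretzky–Kiefer–Wolfowitz inequality gives
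$$
\sup_{\mathcal N}E\|\hat P-P\|\le Kn^{-1/2}.\tag{5.1}
$$

### 5.3 Risk bounds

**Theorem 5.1.** *For the Frank and Gumbel families there is a constant $K$ such that any two triples in $\mathcal M$ satisfy*
$$
|\theta-\tilde\theta|+|\alpha-\tilde\alpha|\le K\|P-\tilde P\| .\tag{5.2}
$$
*For each $p_0\in(0,1/2)$, a bound of the same form holds for $|F(y)-\tilde F(y)|$, uniformly over the $y$ with $|y|\le1/p_0$ and $p_0\le F(y)\le1-p_0$. In particular, $R_n(\mathcal M_\infty)\le R_n(\mathcal M)=O(n^{-1/2})$.*

It follows that $\hat F^{-1}(p)$ is $\sqrt n$-consistent whenever $F$ has a positive derivative at its $p$-quantile.

**Theorem 5.2.** *Let the family and $\theta_2<\theta_1$ be as in Theorem 4.2, and let $\Theta=[\theta_2,\theta_1]$. If $B$ is large enough and then $\eta$ is small enough,*
$$
R_n(\mathcal M_\infty)=\frac{\theta_1-\theta_2}{2}\qquad\text{for every }n .
$$
*For each $p\in(0,1)$, the minimax absolute error for $F^{-1}(p)$ over $\mathcal M_\infty$ is also bounded below by a positive constant independent of $n$.*

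The class $\mathcal M_\infty$ is identifiable by Theorem 4.1. Nevertheless, reporting the midpoint of $\Theta$ without looking at the data is minimax. The last theorem locates the degree at which this sets in.

**Theorem 5.3.** *(i) For each of the four families there is a $c_0>0$ such that $R_n(\mathcal M_{m_n})\to0$ whenever $m_n\le c_0(\log n)^{3/2}$.*

*(ii) For the Gaussian family with $\Theta=[0,\theta_1]$ and $B,\eta$ as in Theorem 5.2, there are $c,K>0$ such that for all $n$ and all large $m$,*
$$
R_n(\mathcal M_m)\ge\frac{\theta_1}{2}\Big(1-Kn\,e^{-c\sqrt m}\Big).
$$
*Hence $R_n(\mathcal M_{m_n})\to\theta_1/2$ whenever $m_n\ge K_0(\log n)^2$, for a suitable $K_0$.*

## 6 Concluding remarks

Under normal censoring, identifiability at every Laguerre degree can have two different sources. With the Frank or Gumbel copula it comes from the censoring model alone, and the EAL law serves only as an approximation. With the Gaussian or Clayton copula it can rest on the exact polynomial form of the EAL density. That information vanishes as the degree grows, whatever estimator is used.

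Our lower bounds are worst-case statements. They do not say that a typical survival margin is unidentified. We have not closed the gap between the exponents $3/2$ and $2$ in Theorem 5.3, and we have not located the critical degree for the Clayton family. The upper bounds concern a minimum distance estimator; we do not treat maximum likelihood with a data-driven degree.

## A1 Appendix: Auxiliary lemmata

The first lemma is a strict, differential form of the "more stochastically increasing" ordering of these families (Joe, 1997). A related monotonicity for Archimedean survival copulas appears in Rivest and Wells (2001).

**Lemma A1.1.** *In each family, $\omega$ is continuously differentiable in $(\theta,s,v)$, with $\partial_s\omega>0$ and $\partial_\theta\omega<0$. If $\theta\ge\theta_I$, then $\partial_vw\ge0$ and $\partial_v\omega>0$.*

*Proof.* Smoothness and $\partial_s\omega>0$ follow from the implicit function theorem and the positivity of the copula density. Write $h=1-w$. We show that $\partial_vw=A_\theta(w,v)$ for a smooth $A$ not involving $p$, with $\partial_\theta A>0$ and $A_{\theta_I}=0$.

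*Frank.* With $\chi(x)=\log\{(e^x-1)/x\}$,
$$
\operatorname{logit}w=\theta v-\operatorname{logit}p+\chi(-\theta(1-p))-\chi(\theta p),
$$
so $A=\theta wh$.

*Gaussian.* Put $r=(1-\theta^2)^{1/2}$ and $\kappa=\theta/r$. Then $w=\Phi\{\kappa\Phi^{-1}(v)-\Phi^{-1}(p)/r\}$, so $A=\kappa\,\varphi(\Phi^{-1}(w))/\varphi(\Phi^{-1}(v))$.

*Clayton.* Here
$$
h=\{1+(p^{-\theta}-1)v^\theta\}^{-1-1/\theta},\qquad A=(1+\theta)\,h\,(1-h^{\theta/(1+\theta)})/v .\tag{A.1}
$$
In these three cases $\partial_\theta A>0$ is immediate.

*Gumbel.* Put $t=-\log v$, $\xi=-\log(p)/t$, $k=\theta-1$ and $L=\theta^{-1}\log(1+\xi^\theta)$. Then
$$
E:=-\log h=t(e^L-1)+kL,\qquad A=\frac h{vt}\Big\{t(1-e^{-kL})+k(1-e^{-\theta L})\Big\}.\tag{A.2}
$$
The first equation determines $L$ from $(h,t,\theta)$. At fixed $(h,t)$ it gives $\partial_\theta L=-L/(te^L+k)$. Hence $k\,\partial_\theta L>-L$ and $\partial_\theta(kL)>0$, so the first term in braces has positive derivative. Since $\theta L=kL+L$, the derivative of the second is at least $1-(1+L)e^{-\theta L}>0$.

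Now fix $v$ and a value $w_0$, and choose $p_\theta$ with $w_\theta(p_\theta,v)=w_0$. The function $Z(u)=\frac d{d\theta}w_\theta(p_\theta,u)$ solves $Z'=(\partial_wA)Z+\partial_\theta A$ with $Z(v)=0$. So $Z>0$ on $(v,1)$, and Fatou's lemma gives $\frac d{d\theta}J_\theta(p_\theta,v)\ge\int_v^1Z>0$. Differentiating $\omega_\theta(J_\theta(p_\theta,v),v)=w_0$ yields $\partial_\theta\omega<0$.

Finally, $A\ge0$ for $\theta\ge\theta_I$. Differentiating $\omega_\theta(J_\theta(p,v),v)=w_\theta(p,v)$ in $v$ gives $\partial_v\omega=A+\omega\,\partial_s\omega>0$. ∎

Put $\bar w_\theta(p,v)=v^{-1}\int_0^vw_\theta(p,u)\,du$, so that $1-J_\theta(p,v)=p+v\,\bar w_\theta(p,v)$.

**Lemma A1.2.** *Consider the Frank or Gumbel family, with $\theta$ in a compact interval. For $p\le\lambda$ and $v\le e^{-e}$, both $W=w$ and $W=\bar w$ satisfy*
$$
\partial_v\log W\ge-K,\qquad|\partial_\theta\log W|\le K\log\log(1/v).
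$$

*Proof.* The case $p=0$ is trivial. For Frank, $\partial_v\log w=\theta h$, and $0<\chi'<1$ gives $|\partial_\theta\log w|\le1$.

For Gumbel, $\partial_vw\ge0$. Now keep $(p,v)$ fixed in (A.2), so that
$$
\partial_\theta L=-\frac L\theta+\frac{\xi^\theta\log\xi}{\theta(1+\xi^\theta)} .
$$
If $\xi>1$, then $\log\xi\le L$ and $|\partial_\theta L|\le L$. If $\xi\le1$, use $\xi^\theta/(1+\xi^\theta)\le\theta L$ and $\xi\ge-\log(\lambda)/t$ to get $|\partial_\theta L|\le KL\log t$. Moreover $L\le E$ and $Le^L\le(1+L)(e^L-1)$, whence
$$
L(te^L+k)\le(1+E)E\le2(e^E-1).
$$
Therefore $|\partial_\theta\log w|=|L+(te^L+k)\partial_\theta L|/(e^E-1)\le K\log t$.

For $\bar w$, the first bound follows from $\bar w(p,v)=\int_0^1w(p,vu)\,du$. For the second, note that $e^{Ku}w(p,u)$ is nondecreasing and $\log\log(1/u)$ is decreasing. Chebyshev's integral inequality and then Jensen's inequality give
$$
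|\partial_\theta\bar w|\le K\bar w\,v^{-1}\int_0^v\log\log(1/u)\,du\le K\bar w\log\{1+\log(1/v)\}.\qquad∎
$$

**Lemma A1.3.** *Consider two sequences of Frank or Gumbel triples satisfying (M1), with continuous margins such that $F_j(-B),\tilde F_j(-B)\le\lambda$. If $\delta_j=|\alpha_j-\tilde\alpha_j|>0$ and $|\theta_j-\tilde\theta_j|=O(\delta_j)$, then $\liminf\|P_j-\tilde P_j\|/\delta_j>0$.*

*Proof.* It suffices to treat subsequences along which $\alpha_j$, $\tilde\alpha_j$ and $(\tilde\alpha_j-\alpha_j)/\delta_j$ converge. We drop the index $j$. Locally uniformly,
$$
\delta^{-1}\log(\tilde g/g)\to q,\qquad\delta^{-1}\log(\tilde G/G)\to\bar q,
$$
where $q$ is a nonconstant polynomial and $\bar q(y)/q(y)\to1$ as $y\to-\infty$. Indeed, if the limits of $\alpha$ and $\tilde\alpha$ differ, then $\bar q-q$ is bounded near $-\infty$ by Mills' ratio. If they agree, then $q$ is a nonzero normal score and $\bar q(y)=E\{q(C)\mid C\le y\}$.

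After exchanging the two sequences if necessary, $q,\bar q\ge2c|y|$ near $-\infty$. Let $I=[-R-1,-R]$ with $R\ge B$ large. For large $j$, both $\log(\tilde g/g)$ and $\log(\tilde G/G)$ exceed $cR\delta$ on $I$, and $0\le\tilde G-G\le K\delta$ there. By Lemma A1.2, replacing $(\theta,G)$ by $(\tilde\theta,\tilde G)$ lowers $\log w$ and $\log\bar w$ by at most $K\delta\log R$, with $K$ independent of $R$.

Fix $R$ with $cR-K\log R\ge1$. On $I$, both $g\,w_\theta(p,G)$ and $G\,\bar w_\theta(p,G)$ are bounded below uniformly in $p\le\lambda$ and $j$. So for some $c_1>0$, all large $j$ and all $p\le\lambda$,
$$
\tilde g\,w_{\tilde\theta}(p,\tilde G)\ge g\,w_\theta(p,G)+c_1\delta,\qquad
J_{\tilde\theta}(p,\tilde G)\le J_\theta(p,G)-c_1\delta\qquad\text{on }I.
$$
Take $p=F(y)$ and recall that $w$ and $J$ decrease in $p$. If $\tilde F\le F$ throughout $I$, the first inequality gives $\int_I(\tilde h_0-h_0)\ge c_1\delta$. Otherwise the second gives $\tilde S(y)\le S(y)-c_1\delta$ at some $y\in I$. In both cases $\|P-\tilde P\|\ge c_1\delta/2$. ∎

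Root-exponential decay of Laguerre coefficients of analytic functions is classical (Szász and Yeardley, 1958). We prove the version we need, which also respects continuity at the knot. Put $\mathcal V_\varrho=\{y\in\mathbb C:|\operatorname{Im}y|<\varrho(1+|\operatorname{Re}y|)\}$.

**Lemma A1.4.** *Let the density $f$ be continuous at a point $\beta_0$ with $F(\beta_0)=\lambda$. For large $m$ there are continuous densities $f^{(m)}$ of the form (3.1), with knot $\beta_0$ and $\sigma=1$, such that $\|f^{(m)}-f\|_1\to0$. If $\sqrt f$ extends holomorphically to some $\mathcal V_\varrho$ and is $O(e^{-c|y|})$ there, then $\|f^{(m)}-f\|_1=O(e^{-c'\sqrt m})$ for some $c'>0$.*

*Proof.* On $[0,\infty)$ define $\psi_\pm\ge0$ by
$$
\lambda(1-\lambda)\psi_+^2(u)=f(\beta_0+u/\lambda),\qquad\lambda(1-\lambda)\psi_-^2(u)=f(\beta_0-u/(1-\lambda)).
$$
Both have unit $L^2$ norm and the same value $v_0$ at zero. Let $\psi$ be either one, with Laguerre coefficients $(a_k)$. Note that $a_0>0$.

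Let $a^\perp$ be the component of $(a_0,\dots,a_m)$ orthogonal to $\mathbf 1=(1,\dots,1)$, and put
$$
c^{(m)}=\frac{v_0}{m+1}\mathbf 1+\Big(1-\frac{v_0^2}{m+1}\Big)^{1/2}\frac{a^\perp}{\|a^\perp\|}.
$$
This is a unit vector with sum $v_0$. Since $\ell_k(0)=1$, the two resulting pieces in (3.1) agree at the knot. Comparing components along and orthogonal to $\mathbf 1$ gives, for large $m$,
$$
\|c^{(m)}-a\|\le K\Big\{\Big(\sum_{k>m}a_k^2\Big)^{1/2}+(m+1)^{-1/2}\Big|\sum_{k\le m}a_k-v_0\Big|\Big\}.\tag{A.3}
$$
The right side tends to zero for every square-summable sequence. In particular $c_0^{(m)}>0$ eventually. The first claim follows from $\|f^{(m)}-f\|_1\le2\|\sqrt{f^{(m)}}-\sqrt f\|_2$.

In the holomorphic case, put $N_\tau(\psi)=\sup_{\mathcal V_{\tau\varrho}}e^{\tau c|u|}|\psi(u)|$ for $1/2\le\tau\le1$. After decreasing $\varrho$ and $c$, we have $N_1(\psi)<\infty$. The operator $\mathcal L\psi=-(u\psi')'+u\psi/4$ satisfies $\mathcal L\ell_k=(k+\frac12)\ell_k$. Cauchy's estimates, on discs of radius a small multiple of $\epsilon(1+|u|)$, give
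$$
N_{\tau-\epsilon}(\mathcal L\psi)\le K\epsilon^{-2}N_\tau(\psi).
$$
Applying this $j$ times with $\epsilon=1/(2j)$ yields $\|\mathcal L^j\psi\|_2\le(Kj^2)^j$. Integration by parts produces no boundary terms, so $|a_k|\le(Kj^2/k)^j$. Taking $j=\lfloor(k/eK)^{1/2}\rfloor$ gives $a_k=O(e^{-c'\sqrt k})$. As $|\ell_k|\le1$ on $[0,\infty)$, the series converges uniformly and $\sum a_k=v_0$. Now apply (A.3). ∎

## A2 Appendix: Identifiability proofs

### A2.1 Finite degrees (Theorem 4.1)

For any copula, $0\le1-S-F\le G$. Equivalent triples therefore satisfy $|F-\tilde F|\le G+\tilde G=O(e^{-cy^2})$ as $y\to-\infty$. To the left of both knots, each of $F,\tilde F$ is a real exponential times a polynomial. A difference of two such functions cannot decay that fast unless it vanishes. Hence $F=\tilde F$ on a half-line.

At a point of that half-line with $f>0$, the second identity in (3.3) and Lemma A1.1 give $\theta=\tilde\theta$. Since $J_\theta$ is strictly decreasing in each argument, $G=\tilde G$ on the half-line. Thus $\alpha=\tilde\alpha$, and then $F=\tilde F$ everywhere. ∎

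### A2.2 The equivalent pairs (Theorem 4.2)

Let $G_1=\Phi$, $G_2=\Phi(\cdot-d)$ and $\Omega=\{(y,s):0<s<\bar\Phi(y)\}$. For $(y,s)\in\Omega$, let $p_i=p_i(y,s)$ solve $J_{\theta_i}(p_i,G_i(y))=s$. Define
$$
k_i(t)=g_i(t)\,w_{\theta_i}(p_i,G_i(t)),\qquad\Psi_i(y,s)=k_i(y),\qquad D=\Psi_1-\Psi_2 .
$$
These functions are real-analytic. The value $\Psi_i(y,s)$ is the censored subdensity that model $i$ prescribes when $S(y)=s$. We shall take the zero set of $D$ as the graph of $S$.

We have $\int_y^\infty k_i=s$. Differentiating $\Psi_i(t,\int_t^\infty k_i)=k_i(t)$ at $t=y$ gives
$$
k_i'(y)=\partial_y\Psi_i-\Psi_i\,\partial_s\Psi_i .\tag{A.4}
$$

**Step 1: $k_1'(y)>k_2'(y)$ at every zero of $D$.** Put $Q=\log(k_1/k_2)$. We first show that $Q''<0$ at each critical point of $Q$.

In case (a), $Q(t)=\text{const}-dt+\log\Phi(\zeta_1)-\log\Phi(\zeta_2)$. Here $\zeta_i$ is affine in $t$ with slope $\kappa_i=\theta_i(1-\theta_i^2)^{-1/2}$, and $\kappa_1>\kappa_2\ge0$. Thus
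$$
Q''=\kappa_1^2\nu'(\zeta_1)-\kappa_2^2\nu'(\zeta_2),\qquad\nu'(\zeta)=-\nu(\zeta)\{\zeta+\nu(\zeta)\}.
$$
We use the inequalities $-1<\nu'<0$ and $\nu''>0$ of Sampford (1953). If $\zeta_1\le\zeta_2$, then $\nu'(\zeta_1)\le\nu'(\zeta_2)<0$, so $Q''<0$. If $\zeta_1>\zeta_2$, then $\kappa_1\{\zeta_1+\nu(\zeta_1)\}>\kappa_2\{\zeta_2+\nu(\zeta_2)\}\ge0$. At a critical point also $\kappa_1\nu(\zeta_1)=d+\kappa_2\nu(\zeta_2)>\kappa_2\nu(\zeta_2)$. Multiplying these two inequalities gives $Q''<0$.

In case (b), $Q(t)=\text{const}-dt+\log\Gamma(\text{const}+\theta_1\log\Phi(t))$, where $\Gamma(u)=1-(1+e^u)^{-1-1/\theta_1}$. The distribution function $\Gamma$ has a positive log-concave density, so $\log\Gamma$ is concave with positive derivative. Since $(\log\Phi)''<0$, we get $Q''<0$ everywhere.

At a zero of $D$ we have $Q(y)=0$. If $Q'(y)\le0$, then $Q$ decreases strictly on $(y,\infty)$ by what was just shown. This contradicts $\int_y^\infty k_1=\int_y^\infty k_2$. Hence $Q'(y)>0$.

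**Step 2: $\partial_sD>0$ at every zero of $D$.**

*Case (b).* Let $\mathsf c$ be the Clayton density and $v=\Phi(y)$. Then
$$
\partial_s\Psi_1=\varphi(y)\frac{\mathsf c(p_1,v)}{\int_v^1\mathsf c(p_1,t)\,dt},\qquad
\frac{\Psi_1}s=\varphi(y)\frac{\int_{p_1}^1\mathsf c(u,v)\,du}{\int_{p_1}^1\int_v^1\mathsf c(u,t)\,dt\,du}.\tag{A.5}
$$
Direct differentiation shows $\partial_u\partial_v\log\mathsf c>0$. So $\mathsf c(u,v)/\int_v^1\mathsf c(u,t)\,dt$ is strictly decreasing in $u$, and $\partial_s\Psi_1>\Psi_1/s$ on all of $\Omega$. Since $\Psi_2=s\,\nu(d-y)$, the claim follows.

*Case (a).* We join the two models by a path of Gaussian models with the same values of $s$ and $\Psi$. For real $b,z$ and $\kappa\ge0$, put
$$
\Psi=\varphi(b)\Phi(z),\qquad s=\int_0^\infty\varphi(b+t)\Phi(z+\kappa t)\,dt,\tag{A.6}
$$
and let $M=\partial s/\partial z$ and $\Lambda=\varphi(b)\varphi(z)/M$. Model $i$ corresponds to a point $(b_i,z_i,\kappa_i)$ with $b_1=y$ and $b_2=y-d$. At that point $\Lambda=\partial_s\Psi_i$.

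Put $x=b+\kappa z$. Then $\Lambda\exp\{-xt-(1+\kappa^2)t^2/2\}$ is a probability density on $(0,\infty)$. Let $\tau_1,\tau_2$ be its first two moments. Integration by parts gives
$$
\Lambda=x+(1+\kappa^2)\tau_1,\qquad1=x\tau_1+(1+\kappa^2)\tau_2,\qquad\partial s/\partial b=-\Psi-\kappa M .\tag{A.7}
$$
Also $\partial s/\partial\kappa=M\tau_1$. Write $\nu=\nu(z)$ and $u=z+\nu>0$, and note that $\Psi=M\Lambda/\nu$.

At a zero of $D$ both models have the same $\Psi$. Holding $\Psi$ at this value defines $z=z(b)$ on $[b_2,b_1]$, because $\varphi(b)\ge\min_i\varphi(b_i)>\Psi$ there. We have $dz/db=b/\nu$. By (A.7), as a function of $(b,\kappa)$,
$$
ds=-\frac{MN}\nu\,db+M\tau_1\,d\kappa,\qquad N:=\Lambda+\kappa\nu-b=\kappa u+(1+\kappa^2)\tau_1>0 .
$$
So $s$ decreases in $b$ and increases in $\kappa$. Its level curve through $(b_2,\kappa_2)$ and $(b_1,\kappa_1)$ is therefore a smooth graph over $[\kappa_2,\kappa_1]$. Along it, $b'=\nu\tau_1/N$ and $z'=b\tau_1/N$.

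Differentiating the normalising integral $1/\Lambda$ along this curve gives $(\log\Lambda)'=x'\tau_1+\kappa\tau_2$, where $x'=b'+\kappa z'+z$. Substitution and (A.7) give
$$
Nx'=\tau_1(u+\kappa x)+\kappa zu,\qquad N\kappa\tau_2/\tau_1=\kappa^2u\tau_2/\tau_1+\kappa(1-x\tau_1).
$$
Adding these,
$$
\frac N{\tau_1}(\log\Lambda)'=\tau_1u+\kappa(1+zu)+\frac{\kappa^2u\tau_2}{\tau_1}.
$$
This is positive, since $1+zu=E\{(z-Z)^2\mid Z<z\}$ for a standard normal $Z$. Hence $\partial_s\Psi_1>\partial_s\Psi_2$.

**Step 3: the zero set.** Since $w_{\theta_2}$ is nondecreasing in $v$,
$$
\Psi_2(y,s)\le s\,\nu(d-y).\tag{A.8}
$$
The function $D$ extends continuously to the boundary $s=\bar\Phi(y)$. There $\Psi_1=s\,\nu(-y)$, so $D>0$. By Step 2, $D(y,\cdot)$ has at most one zero. Call it $S(y)$, and put $S(y)=0$ if there is none. Then
$$
\operatorname{sign}D(y,s)=\operatorname{sign}\{s-S(y)\}.\tag{A.9}
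$$
The set $O=\{S>0\}$ is open, and $S$ is real-analytic on it. Write $\Psi$ for the common value of $\Psi_i(y,S(y))$. By (A.4) and Steps 1 and 2,
$$
-S'-\Psi=\frac{k_1'(y)-k_2'(y)}{\partial_sD}>0\qquad\text{on }O.\tag{A.10}
$$
In particular $S$ decreases on each component of $O$. At a finite endpoint of a component it must tend to zero, since a positive limit would be a zero of $D$ in $\Omega$. So no component has a finite left endpoint. Thus $O$ is empty or of the form $(-\infty,y^*)$.

In case (a), fix $y$ and let $s\to0$. With $a_i=\Phi^{-1}(p_i)$, positive dependence gives $\bar\Phi(a_i)\bar\Phi(b_i)\le s\le\bar\Phi(a_i)$. Hence $\log\Psi_i/\log s\to1/(1-\theta_i^2)$. So $D<0$ for small $s$, and $O=\mathbb R$.

In case (b), $\Psi_1/s$ increases in $s$. By (A.5) and $\mathsf c(1,v)=(1+\theta_1)v^{\theta_1}$, its limit at $s=0$ is
$$
\frac{(1+\theta_1)\varphi(y)\Phi(y)^{\theta_1}}{1-\Phi(y)^{1+\theta_1}} .
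$$
A zero exists exactly when this limit is below $\nu(d-y)$. That holds near $-\infty$. It fails near $+\infty$, where the limit is $y+o(1)$ and $\nu(d-y)=y-d+o(1)$. So $y^*$ is finite.

**Step 4: the margins.** Define $F_i(y)=p_i(y,S(y))$ on $O$ and $F_i=1$ elsewhere. Differentiating $J_{\theta_i}(F_i,G_i)=S$ gives $F_i'\,w_{\theta_i}(G_i,F_i)=-S'-\Psi$. By (A.10), $F_i'$ is positive and analytic on $O$. It remains to check the limits at the ends of $O$.

As $0\le1-S-F_i\le G_i$, both $F_i$ have the same limit $p_*<1$ at $-\infty$. Suppose $p_*>0$. Then $-2y^{-2}\log w_{\theta_i}(F_i,G_i)$ tends to $\kappa_i^2$ in case (a) and to $\theta_i$ in case (b). These limits differ for $i=1,2$, whereas $\log(g_1/g_2)$ is linear. This contradicts $\Psi_1=\Psi_2$, so $p_*=0$.

In case (b), $S(y^*-)=0$ gives $F_i(y^*-)=1$. In case (a),
$$
(1-F_2(y))\,\bar\Phi(y-d)\le S(y)\le\bar\Phi(y),
$$
which forces $F_2(\infty)=1$. If $F_1(\infty)<1$, then $w_{\theta_1}(F_1,G_1)\ge\Phi(\kappa_1y-K)$. This gives $\Psi/S\ge\nu(-y)\Phi(\kappa_1y-K)=y+o(1)$, contradicting (A.8).

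Thus $F_1$ and $F_2$ are continuous distribution functions. Both models have observed survival function $S$ and the same $h_0$, so they are equivalent. This proves the main assertion and (i).

**Step 5: quantiles and censoring rate.** Suppose $F_1(y)\le F_2(y)$ at some $y\in O$. Lemma A1.1 gives $\omega_{\theta_1}(S,F_1)<\omega_{\theta_2}(S,F_2)$ there, so $f_1(y)>f_2(y)$ by (3.3). Thus $F_1-F_2$ has positive derivative wherever it is nonpositive. It would then be negative and increasing on $(-\infty,y)$, contradicting its limit zero at $-\infty$. Hence $F_1>F_2$ on $O$, which is (ii).

By (A.9), $S(y)$ is continuous in $d$ for each $y$, and so is $F_1(y)$. Fix $(y,s)\in\Omega$. As $d\to\infty$, $\Psi_2\to0$, so eventually $D>0$. Hence $S(y)\to0$ and $F_1(y)\to1$. As $d\to0$, eventually $D<0$ by Lemma A1.1. Hence $S(y)\to\bar\Phi(y)$ and $F_1(y)\to0$. By dominated convergence, $P(\Delta=0)=\int\varphi\,w_{\theta_1}(F_1,\Phi)$ is continuous in $d$, with limits one at $0$ and zero at $\infty$. This is (iii). ∎

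### A2.3 Arbitrary margins (Theorem 4.3)

We first show $\alpha=\tilde\alpha$. For Frank and Gumbel, apply Lemma A1.3 to constant sequences, with $B$ and $\Theta$ large enough.

For Clayton, $S>0$ everywhere, so both margins stay below one. By (A.1), $0\le\partial_v\log w\le(1+\theta)/v$. Hence $S=(1-G)\,w_\theta(F,G)\{1+O(1-G)\}$ as $y\to\infty$. It follows that $h_0/S=(y-\mu)/\sigma_C^2+o(1)$, which determines $\alpha$.

In all three cases there is an interval on which $0<S<1-G$. There the first identity in (3.3) and Lemma A1.1 give $\theta=\tilde\theta$. Finally, $S=J_\theta(F,G)$ determines $F$. ∎

## A3 Appendix: Proofs of the risk bounds

### A3.1 Proof of Theorem 5.1

Put $\varepsilon=\|P-\tilde P\|$ and $\delta=|\alpha-\tilde\alpha|$. By (M1) and (M2), on $I=[-B-1,-B]$ the pairs $(S,G)$ and $(\tilde S,\tilde G)$ lie in a fixed compact convex subset of the domain of $\omega$. By (3.3),
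$$
h_0-\tilde h_0=g\{\omega_\theta(S,G)-\omega_{\tilde\theta}(S,G)\}+O(\varepsilon+\delta)\qquad\text{on }I.
$$
By Lemma A1.1 the first term has constant sign and modulus at least $c|\theta-\tilde\theta|$. Integrating over $I$ gives $|\theta-\tilde\theta|\le K(\varepsilon+\delta)$.

If (5.2) failed, there would be pairs with $\varepsilon_j/(|\theta_j-\tilde\theta_j|+\delta_j)\to0$. The bound just proved then gives $\delta_j>0$, $|\theta_j-\tilde\theta_j|=O(\delta_j)$ and $\varepsilon_j=o(\delta_j)$. This contradicts Lemma A1.3.

For $y$ as in the theorem, (3.2) and (5.2) give $|J_{\tilde\theta}(\tilde F,\tilde G)-J_{\tilde\theta}(F,\tilde G)|\le K\varepsilon$. The function $J_{\tilde\theta}(\cdot,\tilde G(y))$ is decreasing, with derivative at most $-c$ on $[p_0/2,1-p_0/2]$. Hence $|F(y)-\tilde F(y)|\le K\varepsilon$. The risk bound follows from (5.1). ∎

### A3.2 Proof of Theorem 5.2

Take $F_1,F_2$ from Theorem 4.2 with $d=1$, and let $P$ be their common observed law. Choose $B$ with $F_i(-B)<\lambda/2$ and $F_i(B)>\lambda$. Then choose $\eta<\min_iF_i(-B-1)$.

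Replace $F_i$ by the approximant $F_i^{(m)}$ of Lemma A1.4. For large $m$ the resulting triples lie in $\mathcal M_m$; call their laws $P_i^{(m)}$. By (3.2), omitting the index $i$,
$$
\mathrm{TV}(P^{(m)},P)\le\|f^{(m)}-f\|_1+\int g\,|w(F^{(m)},G)-w(F,G)|+\int f\,|w(G,F^{(m)})-w(G,F)| .\tag{A.11}
$$
This tends to zero by dominated convergence.

We now use Le Cam's two-point argument. Integrate $|\hat\theta-\theta_1|+|\hat\theta-\theta_2|\ge\theta_1-\theta_2$ against the minimum of the two sample densities. This gives
$$
R_n(\mathcal M_m)\ge\frac{\theta_1-\theta_2}2\Big\{1-n\,\mathrm{TV}\big(P_1^{(m)},P_2^{(m)}\big)\Big\}.\tag{A.12}
$$
Let $m\to\infty$. The constant estimator $(\theta_1+\theta_2)/2$ attains the resulting bound. The quantiles of $F_i^{(m)}$ converge to those of $F_i$, so the same argument bounds the quantile risk below by $\{F_2^{-1}(p)-F_1^{-1}(p)\}/2>0$. ∎

### A3.3 Proof of Theorem 5.3(i)

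By (5.1) and the boundedness of $\Theta$, it suffices to show that $|\theta-\tilde\theta|\to0$ uniformly over pairs in $\mathcal M_{m_n}$ with $\|P-\tilde P\|\le n^{-1/3}$. By (M2), both knots lie in $[-B,B]$.

Let $\Xi$ be the difference of the entire functions that agree with $F$ and $\tilde F$ to the left of their knots. Put $R=(\log n)^{1/2}$. From $0\le1-S-F\le G$ we obtain $|\Xi|\le e^{-cR^2}$ on $[-2R,-R]$ for large $n$. From
$$
|L_k(z)|\le\sum_j\frac{(k|z|)^j}{(j!)^2}\le e^{2\sqrt{k|z|}}
$$
and (3.1), we obtain $|\Xi|\le\exp\{K(R+\sqrt{m_nR})\}$ on $|z|\le4R$.

The two-constants theorem (Ransford, 1995, Section 4.3) bounds $\log|\Xi|$ by the average of its boundary bounds with respect to harmonic measure. Apply it to the disc $|z|<4R$ slit along $[-2R,-R]$. By scaling, the slit has harmonic measure at least an absolute constant on $|z|\le R/2$. Hence
$$
\sup_{[-B,B]}|\Xi|\le\exp\{-cR^2+K(R+\sqrt{m_nR})\}.
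$$
This tends to zero if $m_n\le c_0R^3$ with $c_0$ small.

Assume $\beta_0\le\tilde\beta_0$, and let $I=\{y:\lambda/2\le F(y)\le\lambda\}\subset[-B,\beta_0]$. Then $\sup_I|F-\tilde F|\to0$, and on $I$ the pair $(S,F)$ stays in a fixed compact subset of the domain of $\omega$. The function $\omega_{\tilde\theta}(S,F)$ has uniformly bounded variation on $I$. So (3.3) and integration by parts give
$$
\int_I(h_1-\tilde h_1)=\int_I\{\omega_\theta(S,F)-\omega_{\tilde\theta}(S,F)\}\,dF+o(1).
$$
The left side tends to zero. By Lemma A1.1, the integral on the right has modulus at least $c|\theta-\tilde\theta|$. ∎

### A3.4 Proof of Theorem 5.3(ii)

Take the pair of Theorem 4.2(a) with $\theta_2=0$ and $d=1$. Write $\rho=\theta_1$, $r=(1-\rho^2)^{1/2}$, $\kappa=\rho/r$ and $a=\Phi^{-1}(F_1)$. We verify the holomorphy condition of Lemma A1.4.

By construction, $z(y)=\{\rho y-a(y)\}/r$ is the unique real solution of
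$$
\Phi(z)\,\bar\Phi(y-d)=e^{dy-d^2/2}\,s(y,z),\tag{A.13}
$$
where $s$ is the entire function in (A.6) with $b=y$. We continue $z$ into two sectors, using $\bar\Phi(x)\sim\varphi(x)/x$ as $|x|\to\infty$ in $|\arg x|\le\pi/8$.

*The sector $|\arg y|\le\pi/16$.* Equation (A.13) is equivalent to
$$
y^2\int_0^\infty e^{-yt-t^2/2}\{\Phi(z+\kappa t)-\Phi(z)e^{dt}\}\,dt=0 .
$$
As $|y|\to\infty$, the left side tends to $\kappa\varphi(z)-d\,\Phi(z)$, locally uniformly in $z$. This limit has a simple real zero $z_\infty$, since $\nu$ decreases from $\infty$ to $0$ with $\nu'<0$. By Rouché's theorem, for large $|y|$ there is exactly one solution near $z_\infty$. It is holomorphic in $y$ and tends to $z_\infty$. By conjugation symmetry it is real for real $y$, so it continues $z(y)$.

*The sector $|\arg(-y)|\le\pi/16$.* Put $z=-\zeta\sqrt{-2dy}$ with $|\zeta-1|\le1/10$. The identity
$$
s(y,z)=\Phi(rz-\rho y)-\int_0^\infty\varphi(y-t)\Phi(z-\kappa t)\,dt
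$$
holds for real arguments, and hence for complex ones. It shows that $s\to1$ as $|y|\to\infty$, uniformly in $\zeta$. Also $\bar\Phi(y-d)\to1$ and $\log\Phi(z)=d\zeta^2y+O(\log|y|)$, for the branch that is real on the real axis. After taking logarithms and dividing by $dy$, equation (A.13) becomes $\zeta^2-1+o(1)=0$. Rouché's theorem again continues $z(y)$, now with $z(y)=O(|y|^{1/2})$.

In both sectors $a(y)=\rho y+O(|y|^{1/2})$. By Cauchy's estimate, $a'\to\rho$ in slightly narrower sectors. From (3.2),
$$
f_1=\varphi(a)\,a',\qquad f_2=f_1\,\frac{\bar\Phi(ry+\rho z)}{\bar\Phi(y-d)} .
$$
So for large $|y|$, $f_1$ is zero-free and $O(e^{-c|y|^2})$ in both sectors. On the left, $f_2/f_1\to1$. On the right, the identity $a^2+(ry+\rho z)^2=y^2+z^2$ gives $f_2\sim\kappa\,\varphi(z_\infty)e^{-dy+d^2/2}$.

On the remaining compact part of the real line, both densities are positive and analytic. For small $\varrho$ they are therefore holomorphic, zero-free and $O(e^{-c|y|})$ on the simply connected set $\mathcal V_\varrho$. Their square roots satisfy the condition of Lemma A1.4, and
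$$
\varepsilon_m:=\max_i\|f_i^{(m)}-f_i\|_1=O(e^{-c\sqrt m}).
$$

It remains to bound (A.11). For the independence model it is at most $3\varepsilon_m$. In model 1, both conditional probabilities are Lipschitz functions of $a$, uniformly in $y$. On the set where $\min(F_1,1-F_1)\ge\sqrt{\varepsilon_m}$ we have $|\Phi^{-1}(F_1^{(m)})-a|\le K\sqrt{\varepsilon_m}$, because $\varphi(\Phi^{-1}(p))\ge c\min(p,1-p)$. The complement of this set has $F_1$-probability $2\sqrt{\varepsilon_m}$. Its standard normal probability is $O(\varepsilon_m^c)$, because $|a(y)|\le K(1+|y|)$.

Hence $\mathrm{TV}(P_1^{(m)},P_2^{(m)})=O(e^{-c\sqrt m})$, and (A.12) completes the proof. ∎

## References

Basu, A. P. and Ghosh, J. K. (1978). Identifiability of the multinormal and other distributions under competing risks model. *J. Multivariate Anal.* 8, 413–429.

Crowder, M. (2001). *Classical Competing Risks*. Chapman & Hall/CRC.

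Czado, C. and Van Keilegom, I. (2023). Dependent censoring based on parametric copulas. *Biometrika* 110, 721–738.

Deresa, N. W. and Van Keilegom, I. (2024). Copula based Cox proportional hazards models for dependent censoring. *J. Amer. Statist. Assoc.* 119, 1044–1054.

D'Haen, M., Van Keilegom, I. and Verhasselt, A. (2024). Quantile regression under dependent censoring with unknown association. arXiv:2410.05069.

Gueye, D., Helali, S. and Wade, M. (2026). Max-stable survival copulas under dependent censoring: sharp identification and efficient inference. arXiv:2608.28867.

Jimenez, S. and Laverny, O. (2026). Identifiability of Archimedean copulas under dependent censoring: bounded radial laws and finite atomic estimation. arXiv:2612.26717.

Joe, H. (1997). *Multivariate Models and Dependence Concepts*. Chapman & Hall.

Lo, S. M. S. and Wilke, R. A. (2022). A single risk approach to the semiparametric copula competing risks model. arXiv:2205.06087.

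Ransford, T. (1995). *Potential Theory in the Complex Plane*. Cambridge University Press.

Rivest, L.-P. and Wells, M. T. (2001). A martingale approach to the copula-graphic estimator for the survival function under dependent censoring. *J. Multivariate Anal.* 79, 138–155.

Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.* 24, 130–132.

Schwarz, M., Jongbloed, G. and Van Keilegom, I. (2013). On the identifiability of copulas in bivariate competing risks models. arXiv:1301.2212.

Szász, O. and Yeardley, N. (1958). The representation of an analytic function by general Laguerre series. *Pacific J. Math.* 8, 621–633.

Tedesco, L. (2026). Nonparametric identification and estimation of Archimedean copula models for dependent censoring with one excluded covariate. arXiv:2612.01374.

Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. *Proc. Natl. Acad. Sci. USA* 72, 20–22.

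Zheng, M. and Klein, J. P. (1995). Estimates of marginal survival for dependent competing risks based on an assumed copula. *Biometrika* 82, 127–138.
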